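# A Dai–Kou-type projection method can fail on feasible sets with an edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmed et al. state that their Dai–Kou-type projection method converges for every solvable, continuous, monotone equation whose mapping is Lipschitz on the closed convex feasible set. We show that the truth of this statement depends on the shape of the set. Suppose that the set has an edge, as the nonnegative orthant of $\mathbb R^n$ does for $n\ge3$. For every choice of the parameters, we construct a solvable, strongly monotone equation and a starting point from which the iterates converge to a non-solution. The mapping is piecewise affine on the feasible set and $\frac14$-Hölder on bounded subsets of $\mathbb R^n$. The exponent is sharp: the statement becomes true on every closed convex set if the mapping also has modulus of continuity $o(h^{1/4})$ on bounded sets. No extra condition is needed on balls, ellipsoids, circular cones or planar polygons. Among polyhedra in $\mathbb R^n$, the statement holds exactly for those with no face of dimension between $1$ and $n-2$.

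**AMS subject classifications (2020):** Primary 90C30; Secondary 65H10, 47H05.

**Keywords:** Monotone equations; Constrained equations; Dai–Kou method; Convex set; Counterexample.

## 1 Introduction

We consider the constrained system
$$F(x)=0,\qquad x\in\mathcal C,\tag{1}$$
where $\mathcal C\subseteq\mathbb R^n$ is nonempty, closed and convex. Throughout, $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone:
$$(F(x)-F(y))^T(x-y)\ge0\quad\text{for all }x,y\in\mathbb R^n.\tag{2}$$
It is strongly monotone with modulus $c>0$ if the right side of (2) can be replaced by $c\|x-y\|^2$.

Large instances of (1) are often solved by combining a conjugate gradient (CG) direction with the projection technique of Solodov and Svaiter [9]. An iteration searches from $x_k$ for a trial point $w_k$, uses $F(w_k)$ to separate $x_k$ from the solutions, and ends with a projection onto $\mathcal C$. One source of directions is the family of Dai and Kou [3], which has a free parameter $\tau_k$. Versions for (1) appear in [4, 10]. Ahmed et al. [1] select $\tau_k$ by an eigenvalue argument. Their Theorem 1 asserts convergence whenever (1) is solvable and $F$ is Lipschitz on $\mathcal C$.

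For sufficient descent directions that satisfy $\|d_k\|\le c\|F(x_k)\|$ by design, continuity of $F$ is known to be enough; see Yin et al. [11] and the framework in [6, Theorem 2.1]. Without such a bound, the usual hypothesis is Lipschitz continuity on $\mathbb R^n$. Hamiss, Alshahrani and Syed [5] recently stated a result without this hypothesis for a Perry-type direction. They retain it for their Hager–Zhang-type direction, which is closer to the one in [1].

**Remark 1.** Estimate (41) and Lemmas 2 and 3 of [1] apply the Lipschitz inequality between $x_k$ and trial points of the line search. This is legitimate when $F$ is Lipschitz on $\mathbb R^n$. Under the stated hypothesis it is not, because trial points may lie outside $\mathcal C$. The results above do not decide whether the conclusion survives, and we know of no earlier work that relates this question to the shape of $\mathcal C$.

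We say that $\mathcal C$ *has an edge* if it contains a nondegenerate segment at whose midpoint the normal cone of $\mathcal C$ contains two linearly independent vectors. For solvable problems with $F$ Lipschitz on $\mathcal C$, we prove the following about the method of [1].

- It converges on every $\mathcal C$ if $F$ has modulus of continuity $o(h^{1/4})$ on bounded sets (Theorem 1).
- It converges with no extra condition on $F$ if $\mathcal C$ is smooth apart from finitely many conical points, in the sense of Definition 1 (Theorem 2).
- On every $\mathcal C$ with an edge, and for all parameters, it fails for some starting point and some strongly monotone, locally $\frac14$-Hölder mapping (Theorem 3). Thus Theorem 1 of [1] is false as stated on $\mathbb R^n_+$ for $n\ge3$.
- These results decide the question for every polyhedron (Corollary 1).

The failure is a form of the jamming that Powell [7] described for the Fletcher–Reeves method. The device of prescribing the iterates first and the function afterwards comes from counterexamples in nonconvex minimization [2, 8].

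Section 2 recalls the algorithm and derives an inequality for its directions. Section 3 contains the convergence theorems, Section 4 the counterexample and the classification, and Section 5 the conclusions.

## 2 Motivation and algorithm

The hypotheses of [1] are the following.

**Assumption 1.** Problem (1) has a solution.

**Assumption 2.** There is $L>0$ such that $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal C$.

Let $r>0$ and $\gamma\in(0,1]$. Write $F_k=F(x_k)$ and, for a step size $\vartheta_k>0$,
$$w_k=x_k+\vartheta_kd_k,\quad s_k=w_k-x_k,\quad y_k=F(w_k)-F_k,\quad \bar y_k=y_k+rs_k .$$
With the choice $\tau_k=2\gamma s_k^T\bar y_k/\|s_k\|^2$ of [1], the directions are $d_0=-F_0$ and
$$d_{k+1}=-\gamma F_{k+1}+\gamma\left[\frac{F_{k+1}^T\bar y_k}{d_k^T\bar y_k}-\left(\frac{s_k^T\bar y_k}{\|s_k\|^2}+\frac{\|\bar y_k\|^2}{s_k^T\bar y_k}\right)\frac{F_{k+1}^Ts_k}{d_k^T\bar y_k}\right]d_k.\tag{3}$$

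It is convenient to separate lengths from angles. Put
$$f_k=-F_k,\quad e_k=\frac{d_k}{\|d_k\|},\quad \ell_k=\|s_k\|,\quad \sigma_k=f_k^Te_k,\quad \sigma_k'=f_{k+1}^Te_k .$$
By (2), $e_k^Ty_k\ge0$. We can therefore write $\bar y_k=(e_k^T\bar y_k)(e_k+u_k)$ with $u_k\perp e_k$. Let $t_k=\|u_k\|$. Since $y_k$ and $\bar y_k$ have the same component orthogonal to $e_k$,
$$t_k\,(e_k^Ty_k+r\ell_k)\le\|y_k\|.\tag{4}$$
Substitution in (3) gives
$$d_{k+1}=\gamma(f_{k+1}+B_ke_k),\qquad B_k=(1+t_k^2)\sigma_k'-f_{k+1}^Tu_k.\tag{5}$$

**Remark 2.** The symmetrized direction matrix (27) of [1] equals $\gamma(I-e_ku_k^T-u_ke_k^T+t_k^2e_ke_k^T)$. For $t_k>0$, its extreme eigenvalues have product $\gamma^2$ and sum $\gamma(2+t_k^2)$. Its eigenvalues therefore coincide only when $t_k=0$, and its condition number is at least $(1+t_k^2)^2$. In our counterexample, $t_k\to\infty$.

The first inequality below is Lemma 1 of [1]. The second shows that $d_{k+1}$ is at least as well aligned with $-F_{k+1}$ as $d_k$ is.

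**Lemma 1.** *Let $F_{k+1}\ne0$ and $q_k=(\|f_{k+1}\|^2-\sigma_k'^2)^{1/2}$. Then $f_{k+1}^Td_{k+1}\ge\frac{3\gamma}4\|f_{k+1}\|^2$ and*
$$\sigma_{k+1}^2\ge\sigma_k'^2+\frac{q_k^2}{9+6t_k^2}.\tag{6}$$

*Proof.* We omit the index $k$ and write $f=f_{k+1}$. Note that $|f^Tu|\le tq$. The component of $d_{k+1}/\gamma$ along $e$ is $E=(2+t^2)\sigma'-f^Tu$. Hence
$$f^Td_{k+1}/\gamma=q^2+E\sigma'\ge q^2-tq|\sigma'|+(2+t^2)\sigma'^2\ge\tfrac34q^2+2\sigma'^2,$$
which proves the first claim. Since $\|d_{k+1}/\gamma\|^2=q^2+E^2$,
$$\sigma_{k+1}^2-\sigma'^2=q^2\,\frac{q^2+2E\sigma'-\sigma'^2}{q^2+E^2}.$$
Let $Z=q^2+(2+t^2)\sigma'^2$. The numerator of the fraction is at least $Z/3$, because $2tq|\sigma'|\le\frac23q^2+\frac32t^2\sigma'^2$. The Cauchy–Schwarz inequality gives $E^2\le(2+2t^2)Z$, so the denominator is at most $(3+2t^2)Z$. □

Let $\mathcal P_{\mathcal C}$ be the Euclidean projection onto $\mathcal C$. We state the method with tolerance zero.

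**Algorithm 1** (Ahmed et al. [1])

*Data:* $x_0\in\mathcal C$, $\beta,\delta\in(0,1)$, $\phi\in(0,2)$, $r>0$, $\gamma\in(0,1]$. Start with $k=0$ and $d_0=-F_0$.

1. Stop if $F_k=0$.
2. Let $\vartheta_k=\beta^{m_k}$, where $m_k\ge0$ is the least integer for which $\ell=\beta^{m_k}\|d_k\|$ satisfies
$$-F(x_k+\ell e_k)^Te_k\ge\delta\ell.\tag{7}$$
3. Set $x_{k+1}=\mathcal P_{\mathcal C}[x_k-\phi\rho_kF(w_k)]$, where $\rho_k=F(w_k)^T(x_k-w_k)/\|F(w_k)\|^2$.
4. Compute $d_{k+1}$ from (3), increase $k$, and return to step 1.

Condition (7) is the line search of [1] divided by $\|d_k\|$. It holds for small $\ell$, since $\sigma_k>0$. It forces $F(w_k)\neq0$, so no stopping test at $w_k$ is needed. By (2), if (7) fails for one length, it fails for all greater lengths.

A run *succeeds* if it stops at a solution of (1) or converges to one. Otherwise it *fails*.

## 3 Convergence report

We begin with the standard consequences of the projection step [9].

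**Lemma 2.** *Under Assumption 1, an infinite run has bounded $\{x_k\}$ and $\{w_k\}$, and $\ell_k\to0$. If the run fails, then $\inf_k\|F_k\|>0$.*

*Proof.* By (7) and (2),
$$\delta\ell_k\le-F(w_k)^Te_k\le\sigma_k\le\|F_k\|.\tag{8}$$
For a solution $\bar x$, (2) gives $F(w_k)^T(x_k-\bar x)\ge F(w_k)^T(x_k-w_k)\ge\delta\ell_k^2$. As $\mathcal P_{\mathcal C}$ is nonexpansive,
$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\phi(2-\phi)\frac{\delta^2\ell_k^4}{\|F(w_k)\|^2}.$$
Thus $\{x_k\}$ is bounded. By (8), so is $\{w_k\}$, and then $\ell_k\to0$. If $\inf\|F_k\|=0$, some cluster point solves (1). Taking it as $\bar x$ shows that the whole sequence converges to it. □

Call an index $k$ *critical* if $\sigma_{k+1}<\sigma_k+\|x_{k+1}-x_k\|$. Put
$$y_k^+=F(x_k+\beta^{-1}\ell_ke_k)-F_k .$$

**Lemma 3.** *Let Assumptions 1 and 2 hold, and suppose that a run fails. Then $y_k$, $y_k^+$ and $\sigma_k$ tend to zero, and for large $k$,*
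$$\sigma_k<e_k^Ty_k^++\delta\ell_k/\beta,\qquad \|x_{k+1}-x_k\|=O(\ell_k\sigma_k),\qquad\sigma_k'=(1+O(\ell_k))\sigma_k.\tag{9}$$
*There are infinitely many critical indices, and along them*
$$\liminf\ell_k\sigma_k^2t_k^2>0,\qquad \sigma_kt_k\to\infty,\qquad \ell_k=o(\sigma_k^2).\tag{10}$$

*Proof.* Lemma 2 and uniform continuity on bounded sets give $y_k,y_k^+\to0$. By Lemmas 1 and 2, $\|d_k\|$ stays away from zero, so $m_k\ge1$ for large $k$. The length $\ell_k/\beta$ then violates (7). This is the first relation in (9), and it gives $\sigma_k\to0$.

By (8), $\|x_{k+1}-x_k\|\le\phi\ell_k\sigma_k/\|F(w_k)\|$, and $\|F(w_k)\|$ stays away from zero. This proves the second relation. The third follows from Assumption 2, applied to the feasible points $x_k$ and $x_{k+1}$.

Since $0<\sigma_k\to0$, infinitely many indices are critical. For these, (6) and (9) give $q_k^2/(9+6t_k^2)=O(\ell_k\sigma_k^2)$. Here $\liminf q_k>0$ and $\ell_k\sigma_k^2\to0$, so the first two claims in (10) follow. The last one follows from the first, because $\ell_k\sigma_k^2t_k^2\le\sigma_k^2\|y_k\|^2/(r^2\ell_k)$ by (4). □

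**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that on each bounded subset of $\mathbb R^n$ the modulus of continuity of $F$ is $o(h^{1/4})$ as $h\to0$. Then every run of Algorithm 1 succeeds.*

*Proof.* In a failing run, (9) gives $\sigma_k=o(\ell_k^{1/4})$ and (4) gives $t_k=o(\ell_k^{-3/4})$. Hence $\ell_k\sigma_k^2t_k^2\to0$, contrary to (10). □

Next we replace the condition on $F$ by one on $\mathcal C$.

**Definition 1.** The set $\mathcal C$ is *nearly smooth* if it has a nonempty finite subset $\mathcal S$ with the following property. For each bounded subset of $\mathcal C\setminus\mathcal S$ there is $\Gamma>0$ such that every $x$ in that subset admits a unit vector $\hat n$ with
$$\operatorname{dist}(x+v,\mathcal C)\le\frac{\Gamma\|v\|^2}{\operatorname{dist}(x,\mathcal S)}\quad\text{for all }v\perp\hat n.\tag{11}$$

**Example 1.** Single points, hyperplanes, slabs, half-spaces and $\mathbb R^n$ are nearly smooth, since (11) is vacuous or its left side can be made zero. So are segments and rays in $\mathbb R^2$, with $\mathcal S$ the set of endpoints.

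If $x$ lies in a ball of radius $a$ contained in $\mathcal C$, a radial $\hat n$ gives $\operatorname{dist}(x+v,\mathcal C)\le\|v\|^2/(2a)$. It suffices, then, to have such balls with $a$ at least a constant multiple of $\operatorname{dist}(x,\mathcal S)$ on bounded sets. This covers balls, ellipsoids, circular cones (with $\mathcal S$ the apex) and two-dimensional polyhedra in $\mathbb R^2$ (with $\mathcal S$ containing the vertices).

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal C$ be nearly smooth. Then every run of Algorithm 1 succeeds.*

*Proof.* Suppose that a run fails. We first show that
$$\operatorname{dist}(x_k,\mathcal S)=o(\sigma_k)\quad\text{along the critical indices.}\tag{12}$$
Otherwise $\operatorname{dist}(x_k,\mathcal S)/\sigma_k$ stays away from zero along a subsequence of critical indices. We work along it and omit the index.

Take $\hat n$ from (11), and let $Y^\perp$ denote the part of a vector $Y$ orthogonal to $\hat n$. Let $(\lambda,Y)$ be either $(\ell,y)$ or $(\ell/\beta,y^+)$. For $v\perp\hat n$ with $\|v\|=2\lambda$, put $\tilde x=\mathcal P_{\mathcal C}(x+v)$. Then $\|\tilde x-x\|\le2\lambda$ and $\|\tilde x-x-v\|=O(\lambda^2/\sigma)$. Inequality (2) for $\tilde x$ and $x+\lambda e$, together with Assumption 2, gives
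$$Y^T(\tilde x-x-\lambda e)\le(F(\tilde x)-F(x))^T(\tilde x-x-\lambda e)\le6L\lambda^2 .$$
Maximizing over $v$ and using $\ell/\sigma=o(\sigma)$, we obtain
$$\|Y^\perp\|\le\tfrac12e^TY+o(\sigma)\|Y\|+O(\ell).\tag{13}$$

By (4) and (10), $y\ne0$, and both $e^Ty$ and $\ell$ are $o(\sigma)\|y\|$. So (13) gives $\|y^\perp\|=o(\sigma)\|y\|$. The identity
$$(\hat n^Ty)(\hat n^Te)=e^Ty-e^Ty^\perp$$
now shows that $\hat n^Te=o(\sigma)$. Applying (13) to $y^+$ yields
$$e^Ty^+\le\|y^+\|\,|\hat n^Te|+\|(y^+)^\perp\|\le\tfrac12e^Ty^++o(\sigma).$$
Hence $e^Ty^+=o(\sigma)$. This contradicts (9) and proves (12).

Since $0<\sigma_k\to0$, there are arbitrarily large $j$ with $\sigma_k<\sigma_j$ for all $k>j$. Take such a $j$, and let $m>j$ be the first index with $\sigma_m\le0.99\sigma_j$. The estimates below refer to $j\to\infty$.

Both $j$ and $m-1$ are critical. By (9) and (12), if $k\in[j,m)$ is critical, then $x_k$ and $x_{k+1}$ are within $o(\sigma_j)$ of $\mathcal S$. A block of consecutive noncritical steps moves the iterate by at most the increase of $\sigma_k$ over the block, which is at most $\sigma_j$. Therefore $x_j,\dots,x_m$ all lie within $2\sigma_j$ of one point $\hat x\in\mathcal S$, and $x_j,x_m$ lie within $o(\sigma_j)$ of it. Put $\hat f=-F(\hat x)$. By Lemma 2, $\|\hat f\|$ stays away from zero.

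Let $j\le k<m$. By (9), $\sigma_k'>0$ and $\sigma_{k+1}^2<\sigma_j^2\le1.1\,\sigma_k'^2$. Then (6) gives $q_k^2<(1+t_k^2)\sigma_k'^2$, and hence $B_k>0$.

Write (5) as $De_{k+1}=f_{k+1}+B_ke_k$ with $D>0$. Inner products with $e_k$ and $e_{k+1}$ show that $B_k\le D\le B_k+\sigma_j$. Consequently
$$D(e_{k+1}-e_k)=f_{k+1}-(D-B_k)e_k=\hat f+O(\sigma_j),$$
so $\hat f^Te_{k+1}>\hat f^Te_k$. It follows that
$$\sigma_m=\hat f^Te_m+o(\sigma_j)\ge\hat f^Te_j+o(\sigma_j)=\sigma_j+o(\sigma_j),$$
which contradicts the choice of $m$. □

## 4 Results for feasible sets with an edge

Fix the parameters $\beta,\delta,\phi,r,\gamma$ and a set $\mathcal C$ with an edge. We construct a run that creeps along the edge. Just outside $\mathcal C$, the mapping has a steep rotational part, which makes $t_k$ large and nearly freezes $e_k$. Slightly farther out it has a barrier, which stops the line search. The residual slowly becomes orthogonal to $e_k$, and the iterates stall.

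A normal vector at the midpoint of a segment in $\mathcal C$ is orthogonal to the segment and is normal at each of its points. Algorithm 1 is invariant under rigid changes of coordinates. We may thus use coordinates $(\xi,z,x')\in\mathbb R\times\mathbb R^2\times\mathbb R^{n-3}$ in which the segment is $\{(\xi,0,0):-R\le\xi\le0\}$ and, for some $\varepsilon\in(0,1]$, the vector $(0,z,0)$ is normal along it whenever $z$ lies in
$$\mathcal N=\{z:|z_1|\le\varepsilon z_2\}.$$
The $z$-component of every point of $\mathcal C$ then lies in the polar cone
$$\mathcal W=\{z:z_2\le-\varepsilon|z_1|\}.$$

The last component of our mapping will be $x'$, and all iterates will have $x'=0$. We omit this component and write $x=(x^\xi,x^z)$. Then
$$\mathcal P_{\mathcal C}(\xi,z)=(\xi,0)\quad\text{for }-R\le\xi\le0,\ z\in\mathcal N.\tag{14}$$

### 4.1 A family of monotone mappings

Write $a_+=\max\{a,0\}$. For $\zeta\in\mathbb R^2$, define
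$$J\zeta=(-\zeta_2,\zeta_1),\qquad g(\zeta)=\zeta_2+\varepsilon\Big(\sqrt{1+\zeta_1^2}-\sqrt2\Big),\qquad V=\frac{g_+}{1+g_+}\nabla g .$$
The function $g$ is convex, and $g<0$ on $\mathcal W$.

**Lemma 4.** *There are $\theta_0,\eta_0>0$ and a compactly supported Lipschitz map $U:\mathbb R^2\to\mathbb R^2$ with*
$$U(\zeta)=J\zeta\quad\text{when }|\arg\zeta|\le\theta_0\text{ and }\|\zeta\|\le2/\beta,\tag{15}$$
*such that, for $0<\eta\le\eta_0$, the map $T=V+\eta U$ is monotone, bounded and Lipschitz, and vanishes on $\mathcal W$. Moreover, for some $c_T$,*
$$\|T(\lambda\zeta)-T(\zeta)\|\le c_T|\log\lambda|\quad\text{for all }\zeta\text{ and all }\lambda>0.\tag{16}$$

*Proof.* Let $\theta_0=\frac12\arctan(\varepsilon/2)$ and $U_0(\zeta)=\alpha(\theta)\zeta+\psi(\theta)J\zeta$, where $\theta=\arg\zeta$. The continuous $2\pi$-periodic functions $\alpha,\psi$ are defined as follows.

- On $[-2\theta_0,\theta_0]$, $\alpha=0$. The function $\psi$ rises linearly from $0$ to $1$ on $[-2\theta_0,-\theta_0]$ and equals $1$ on $[-\theta_0,\theta_0]$.
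- On $[\theta_0,\pi+2\theta_0]$, let $a(\theta)=c\sin\frac{\pi(\theta-\theta_0)}{\pi+\theta_0}$, $\alpha=a^2$ and $\psi'=a'^2-a^2$. This arc is longer than $\pi$, so the integral of $\psi'$ is negative. Choose $c$ to make it $-1$.
- On the remaining arc, $\alpha=\psi=0$.

The map $U_0$ is Lipschitz and vanishes on $\mathcal W'=\{\zeta_2\le-\varepsilon|\zeta_1|/2\}\supset\mathcal W$. In the polar frame, the symmetric part of its Jacobian is
$$\begin{pmatrix}\alpha&\alpha'/2\\ \alpha'/2&\alpha+\psi'\end{pmatrix},$$
which is positive semidefinite on each arc.

The set $\{g\le1\}\setminus\mathcal W'$ is bounded. Let $U=\chi U_0$, where $\chi$ is smooth, has compact support, and equals $1$ on that set and on $\{\|\zeta\|\le2/\beta\}$. Then (15) holds, and $U=U_0$ on $\{g\le1\}$.

The map $V$ is bounded and Lipschitz, and vanishes on $\{g\le0\}$. On $\{g>0\}$ its Jacobian is
$$DV=\frac{\nabla g\nabla g^T}{(1+g)^2}+\frac g{1+g}\nabla^2g .$$
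This matrix is positive definite, since $\partial_2g=1$ and $\nabla^2g=\operatorname{diag}(\varepsilon(1+\zeta_1^2)^{-3/2},0)$. It is uniformly positive definite on the compact set $\{g\ge1\}\cap\operatorname{supp}\chi$. For small $\eta$, the symmetric part of $DT$ is therefore positive semidefinite almost everywhere, and $T$ is monotone.

Finally, $\nabla g(\zeta)^T\zeta-g(\zeta)$ and $\nabla^2g(\zeta)\zeta$ are bounded, so $DV(\zeta)\zeta$ is bounded. The same holds for $U$, which is Lipschitz with compact support. Integration along rays gives (16). □

We now fix some constants. For $\kappa>0$, let
$$b=\kappa(-\tfrac\varepsilon2,1)\in\operatorname{int}\mathcal N,\qquad b'=\kappa(\tfrac{1+\varepsilon}2,-1)\in\mathcal W,\qquad f(\xi)=(-\xi,b).$$
Take $\kappa$ so small that $a^2+\|b'\|^2=Ra+b^Tb'$ has a root $a>0$. Put $P=(a,b')$ and $e_0=P/\|P\|$. Then $f(-R)^TP=\|P\|^2$, so
$$f(-R)+(f(-R)^Te_0)e_0=f(-R)+P=\big(R+a,(\kappa/2,0)\big).\tag{17}$$
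Let $\bar e$ be the unit vector in this direction. It satisfies $\bar e^\xi>0$, $b^T\bar e^z<0$ and $f(-R)^T\bar e>0$.

We have $g(1,0)=0$ and $\partial_1g(1,0)>0$. By the implicit function theorem, there are a closed spherical cap $\mathcal E$ centred at $\bar e$ and a smooth function $\lambda(e)>0$ on it with $g(\lambda(e)e^z)=0$. Shrink $\mathcal E$ so that, for some $\varrho>0$ and all $e\in\mathcal E$,
$$e^\xi>0,\quad b^Te^z\le-2\varrho,\quad|\arg e^z|\le\theta_0,\quad\|\lambda(e)e^z\|\le\tfrac32,\quad\nabla g(\lambda(e)e^z)^Te^z>0 .$$
In particular,
$$e\in\mathcal E\ \text{ and }\ f(\xi)^Te>0\quad\Longrightarrow\quad\xi<-2\varrho,\tag{18}$$
and hence $R>2\varrho$.

The quantity $V(\lambda e^z)^Te^z$ is nondecreasing in $\lambda$ and positive for $\lambda>\lambda(e)$. By compactness, we can choose $K>0$ with
$$K\,V(\lambda e^z)^Te^z\ge2\quad\text{for }e\in\mathcal E,\ \lambda\ge\lambda(e)/\beta.\tag{19}$$
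Let $\bar\sigma=\|f(-R)\|$. Fix $\eta\in(0,\eta_0]$ so that the disc with centre $b$ and radius $3K\eta\bar\sigma$ lies in $\mathcal N$.

For $A>0$ and a $2$-Lipschitz function $p:\mathbb R\to[0,\bar\sigma]$, define
$$F^{A,p}(\xi,z)=\Big(\xi,\ \mu z-\min\{1,-\xi/\varrho\}\,b+Kp(\xi)\,T\Big(\frac z{Ap(\xi)^4}\Big)\Big),\tag{20}$$
where the last term is zero if $p(\xi)=0$.

**Lemma 5.** *There is $\mu>0$, independent of $A$ and $p$, for which $F^{A,p}$ is strongly monotone with modulus $\frac12$ and $\frac14$-Hölder on bounded sets. The mapping is Lipschitz in $\xi$, uniformly in $z$, $A$ and $p$. On $\mathbb R\times\mathcal W$ it is piecewise affine and independent of $A$ and $p$.*

*Proof.* For $0<p_1<p_2$, (16) and $p_1\log(p_2/p_1)\le p_2-p_1$ give
$$\Big\|p_2T\Big(\frac z{Ap_2^4}\Big)-p_1T\Big(\frac z{Ap_1^4}\Big)\Big\|\le(\sup\|T\|+4c_T)(p_2-p_1).$$
The bound extends to $p_1=0$. So the second component of (20) is Lipschitz in $\xi$, with a constant $\Lambda$ independent of $z,A,p,\mu$. As $T$ is monotone, increments of $F^{A,p}$ satisfy
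$$\Delta F^T\Delta x\ge|\Delta\xi|^2+\mu\|\Delta z\|^2-\Lambda|\Delta\xi|\,\|\Delta z\|.$$
For $\mu=(1+\Lambda^2)/2$, this is at least $\frac12\|\Delta x\|^2$.

For fixed $\xi$ with $p(\xi)>0$, an increment of the last term of (20) is at most a constant times
$$p\min\{1,\|\Delta z\|/(Ap^4)\}\le A^{-1/4}\|\Delta z\|^{1/4}.$$
This proves Hölder continuity. The last claim holds because $T$ vanishes on the cone $\mathcal W$. □

We keep this $\mu$. Note that $F^{A,p}(0)=0$ and that $F^{A,p}(\xi,0)=-f(\xi)$ for $\xi\le-\varrho$.

### 4.2 The iterates

The algorithm must start with $d_0=-F_0$. A fixed correction takes care of the first iteration.

**Lemma 6.** *There are $\xi_1\in(-R,0)$, a vector $d_1$, and a continuous, piecewise affine, monotone map $H$, all independent of $A$ and $p$, with the following properties. The map $H$ vanishes on a neighbourhood $\mathcal O$ of $[\xi_1,0]\times\{0\}$. Applied to $F^{A,p}+H$ from $x_0=(-R,0)$, Algorithm 1 produces $x_1=(\xi_1,0)$ and $d_1$. The vector $e_1$ is interior to $\mathcal E$, and $\sigma_1=f(\xi_1)^Te_1>0$.*

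*Proof.* Let $w_0=x_0+\ell_0e_0$ with $\ell_0>0$ small. Since $e_0^z\in\mathcal W$,
$$G_0:=-F^{A,p}(w_0)=f(-R)-\ell_0(e_0^\xi,\mu e_0^z).$$
For small $\ell_0$ we have $G_0^z\in\mathcal N$, $G_0^\xi>0$ and $G_0^Te_0\ge\delta\ell_0$. By (14), step 3 with $F(w_0)=-G_0$ gives $x_1=(\xi_1,0)$, where $\xi_1=-R+h_0$ and $0<h_0=O(\ell_0)$.

We shall arrange that $F_0=-Me_0$, where $M=\beta^{-m_0}\ell_0$. Then $\bar y_0=(M+r\ell_0)e_0-G_0$, so $u_0\to0$ as $m_0\to\infty$. By (5), $d_1/\gamma$ approaches the vector (17) if we let $m_0\to\infty$ and then $\ell_0\to0$. Fix $\ell_0$ and $m_0$ so that the claims about $e_1$ and $\sigma_1$ hold, and so that $Y=Me_0-f(-R)$ satisfies $Y^\xi>0$ and $Y^Te_0>0$.

With $c_1=\min\{\ell_0Y^Te_0,\ h_0Y^\xi/2\}$ and $c_2>0$, define
$$H(x)=-\Big(1-\frac{Y^T(x-x_0)}{c_1}\Big)_+Y+c_2\big(b'^T(x^z-w_0^z)\big)_+(0,b').$$
This is the gradient of a convex function. It vanishes at $w_0$ and near $[\xi_1,0]\times\{0\}$. Also $H(x_0)=-Y$, which gives $F_0=-Me_0$.

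At $x_0+\beta^{-1}\ell_0e_0$, the value of $F^{A,p}$ is independent of $A$ and $p$, while $H^Te_0$ is a positive multiple of $c_2$. For large $c_2$, (7) therefore fails at $\ell_0/\beta$. It holds at $\ell_0$, so the line search returns $w_0$. □

We next define a recursion that does not involve $p$. It starts from $(\xi_1,e_1)$ and depends on $A$ and on numbers $\nu_k\in[0,\bar\nu]$. For $k\ge1$, set
$$\begin{aligned}
&\sigma_k=f(\xi_k)^Te_k,\qquad\lambda_k=\lambda(e_k)(1+\nu_kA\sigma_k^3),\qquad\ell_k=A\sigma_k^4\lambda_k,\\
&w_k=(\xi_k,0)+\ell_ke_k,\qquad y_k=\ell_k(e_k^\xi,\mu e_k^z)+\big(0,K\sigma_kT(\lambda_ke_k^z)\big),\\
&G_k=f(\xi_k)-y_k,\qquad h_k=\phi\ell_k\frac{(G_k^Te_k)\,G_k^\xi}{\|G_k\|^2},\qquad\xi_{k+1}=\xi_k+h_k .
\end{aligned}\tag{21}$$
Define $d_{k+1}$ and $e_{k+1}$ by (5), with $f_{k+1}=f(\xi_{k+1})$ and $\bar y_k=y_k+r\ell_ke_k$.

From now on, $X\asymp X'$ means that each of the two nonnegative quantities is at most a constant times the other. The constants in $\asymp$ and $O(\cdot)$ do not depend on $k$, $A$, $\bar\nu$ or the $\nu_j$. A term $o(1)$ tends to zero as $A\to0$ for fixed $\bar\nu$, uniformly in $k$ and the $\nu_j$.

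**Lemma 7.** *Fix $\bar\nu\ge1$. For all sufficiently small $A$ and all $\nu_j\in[0,\bar\nu]$, the recursion is defined for every $k$, with $e_k\in\mathcal E$, $0<\sigma_k\le\bar\sigma$ and $\xi_1\le\xi_k<\xi_{k+1}<-2\varrho$. Moreover:*

(a) $G_k^z\in\mathcal N$, $G_k^\xi\ge\varrho$ *and* $G_k^Te_k\ge\delta\ell_k$;

(b) $\|d_{k+1}\|\asymp A^{-2}(1+\nu_k)^{-2}\sigma_k^{-5}$;

(c) $\sigma_k^{-4}\asymp1+Ak$;

(d) $0<\sigma_k-\sigma_{k+1}\le2(w_{k+1}^\xi-w_k^\xi)$.

*Proof.* Assume that $e_j\in\mathcal E$, $0<\sigma_j\le\bar\sigma$ and $\xi_j\ge\xi_1$ for $1\le j\le k$. By (18), $\xi_k<-2\varrho$. The choice of $\mathcal E$ gives $g(\lambda_ke_k^z)\asymp\nu_kA\sigma_k^3$, and hence
$$\|V(\lambda_ke_k^z)\|\asymp V(\lambda_ke_k^z)^Te_k^z\asymp\nu_kA\sigma_k^3 .$$
Also $\|\lambda_ke_k^z\|\le2$, so $U(\lambda_ke_k^z)=\lambda_kJe_k^z$ by (15). Since $(0,Je_k^z)\perp e_k$,
$$e_k^T\bar y_k\asymp(1+\nu_k)A\sigma_k^4,\qquad\bar y_k=(0,K\eta\sigma_k\lambda_kJe_k^z)+O\big((1+\nu_k)A\sigma_k^4\big).$$
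It follows that
$$t_k\asymp\frac1{(1+\nu_k)A\sigma_k^3},\qquad G_k^Te_k=(1+o(1))\sigma_k,\qquad\|G_k^z-b\|\le2K\eta\bar\sigma+o(1).$$
Furthermore, $G_k^\xi=-\xi_k+o(1)$ and $\ell_k=o(1)\sigma_k$. This proves (a) and shows that $h_k\asymp A\sigma_k^5$.

Now $\sigma_k'=\sigma_k-h_ke_k^\xi=(1+o(1))\sigma_k$ and $1/(t_k\sigma_k)=o(1)$. By (5),
$$B_k=(1+o(1))\,t_k^2\sigma_k\asymp A^{-2}(1+\nu_k)^{-2}\sigma_k^{-5}.$$
As $f_{k+1}$ is bounded, this proves (b) and gives
$$\|e_{k+1}-e_k\|=O(1/B_k)=o(1)h_k.\tag{22}$$
Consequently
$$\sigma_k-\sigma_{k+1}=(e_k^\xi+o(1))h_k\asymp h_k\asymp A\sigma_k^5.\tag{23}$$
Thus $0<\sigma_{k+1}<\sigma_k$. Summing (23) gives $\sum_{j=1}^kh_j=O(1)$, and then (22) gives $\|e_{k+1}-e_1\|=o(1)$. So $e_{k+1}\in\mathcal E$, and the induction closes with a bound on $A$ that is independent of $k$.

By (23), $\sigma_{k+1}^{-4}-\sigma_k^{-4}\asymp A$, which proves (c). Finally,
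$$w_k^\xi=\xi_k+A\sigma_k^4\lambda(e_k)e_k^\xi+O(\bar\nu A^2\sigma_k^7).$$
By (22) and (23), the middle term changes by $O(A)h_k$ from $k$ to $k+1$. The last term is $o(1)h_k$ at both indices. Hence $w_{k+1}^\xi-w_k^\xi=(1+o(1))h_k$, and (d) follows from (23) and $e_k^\xi\le1$. □

Backtracking can only return lengths of the form $\beta^m\|d_k\|$. We use the numbers $\nu_k$ to meet this requirement at every iteration.

**Lemma 8.** *There is $\bar\nu\ge1$ such that, for some arbitrarily small values of $A$, there are $\nu_k\in[0,\bar\nu]$ and integers $m_k\ge0$ with $\ell_k=\beta^{m_k}\|d_k\|$ for all $k\ge1$.*

*Proof.* Let $Q_k=\|d_k\|/(A\sigma_k^4\lambda(e_k))$. Both $Q_k$ and $\sigma_k$ are continuous functions of $A,\nu_1,\dots,\nu_{k-1}$. We need
$$\beta^{m_k}Q_k=1+\nu_kA\sigma_k^3.\tag{24}$$
Let $A$ range over $I_0=[\beta^2A_0,A_0]$, with $A_0$ small. By Lemma 7(b) and (c),
$$Q_{k+1}\asymp(1+\nu_k)^{-2}A_0^{-3}(1+A_0k)^{9/4}.$$
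The constants do not depend on $\bar\nu$. We can therefore fix $\bar\nu$ so large that every value of $Q_{k+1}$ with $\nu_k=0$ is at least $\beta^{-2}$ times every value with $\nu_k=\bar\nu$. Then take any $A_0$ so small that Lemma 7 applies, all $Q_k\ge1$, and $1+\bar\nu A_0\bar\sigma^3\le1/\beta$.

We construct nested compact intervals $I_0\supset I_1\supset\cdots$. Suppose that on $I_{k-1}$:

- $\nu_1,\dots,\nu_{k-1}$ are continuous functions of $A$ with values in $[0,\bar\nu]$, and they satisfy (24) with fixed integers $m_1,\dots,m_{k-1}$;
- $\max Q_k\ge\beta^{-2}\min Q_k$.

This holds for $k=1$, because $Q_1$ is a constant multiple of $1/A$.

The range of $Q_k$ on $I_{k-1}$ contains $\beta^{-m_k}$ and $\beta^{-m_k-1}$ for some integer $m_k\ge0$. Define $\nu_k(A)$ by (24). This continuous function takes the value $0$ and a value at least $\bar\nu$, so it maps some compact interval $I_k\subset I_{k-1}$ onto $[0,\bar\nu]$. By the choice of $\bar\nu$, both properties hold on $I_k$ with $k+1$ in place of $k$. Any $A\in\bigcap_kI_k$ proves the lemma. □

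### 4.3 The counterexample and its consequences

**Theorem 3.** *Let $\mathcal C$ have an edge, and let $\beta,\delta\in(0,1)$, $\phi\in(0,2)$, $r>0$ and $\gamma\in(0,1]$. There are $F:\mathbb R^n\to\mathbb R^n$ and $x_0\in\mathcal C$ such that:*

1. *$F$ is strongly monotone on $\mathbb R^n$ and $\frac14$-Hölder on bounded sets;*
2. *$F$ is piecewise affine on $\mathcal C$, and Assumptions 1 and 2 hold;*
3. *the iterates of Algorithm 1 converge to a point that does not solve (1), and $\|F(x_k)\|$ and $\|F(w_k)\|$ stay away from zero.*

*Proof.* Take $A$ and $\{\nu_k\}$ from Lemma 8, and put $w_k^+=(\xi_k,0)+\beta^{-1}\ell_ke_k$. Since $\ell_k=O(A)$, we may assume that for $k\ge1$ the points $w_k$ and $w_k^+$ lie in $\mathcal O$ and have first coordinate at most $-\varrho$.

By Lemma 7, the numbers $w_k^\xi$, $k\ge1$, increase to a finite limit, and $\sigma_k$ decreases to zero. Let $p(w_k^\xi)=\sigma_k$, and interpolate linearly between these points. Put $p=\sigma_1$ to the left of $w_1^\xi$, and $p=0$ from the limit onward. By Lemma 7(d), $p$ is $2$-Lipschitz.

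Set $F=F^{A,p}+H$ and $x_0=(-R,0)$. Lemmas 5 and 6 give claims 1 and 2, with the solution $0\in\mathcal C$.

We check by induction that Algorithm 1 follows (21). Lemma 6 gives $x_1$ and $d_1$. Suppose that the algorithm has reached $x_k=(\xi_k,0)$ and $d_k$. Then $F_k=-f(\xi_k)$. Since $w_k^z/(Ap(w_k^\xi)^4)=\lambda_ke_k^z$, we also have $F(w_k)=-G_k$. By Lemma 7(a), the length $\ell_k$ satisfies (7).

The first coordinates of $w_k^+$ and $w_k$ differ by $O(\ell_k)$. The uniform Lipschitz bound in Lemma 5, together with (15) and (19), gives
$$F(w_k^+)^Te_k=-\sigma_k+K\sigma_kV(\lambda_ke_k^z/\beta)^Te_k^z+O(\ell_k)\ge(1-o(1))\sigma_k .$$
This is positive for all $k$ if $A$ was chosen small enough. So (7) fails for all lengths at least $\ell_k/\beta$, and by Lemma 8 the line search returns exactly $\ell_k$. Lemma 7(a) and (14) give $x_{k+1}=(\xi_{k+1},0)$, and (5) gives the prescribed $d_{k+1}$.

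Thus $\xi_k$ increases to a limit at most $-2\varrho$. For all $k\ge1$ we have $\|F_k\|\ge\|b\|$ and $\|F(w_k)\|\ge\varrho$. This proves claim 3. □

By claim 3, the run also never stops under any sufficiently small positive tolerance. The theorem shows that $o(h^{1/4})$ cannot be replaced by $O(h^{1/4})$ in Theorem 1.

**Corollary 1.** *Fix the parameters of Algorithm 1, and let $\mathcal C\subseteq\mathbb R^n$ be a nonempty polyhedron. The following are equivalent.*

1. *Every run succeeds for every continuous monotone $F$ that satisfies Assumptions 1 and 2.*
2. *No face of $\mathcal C$, including $\mathcal C$ itself, has dimension $j$ with $1\le j\le n-2$.*
3. *Either $n\le2$, or $\mathcal C$ is a point, a hyperplane, a slab, a half-space or $\mathbb R^n$.*

*Proof.* At a relative interior point of a $j$-dimensional face, the normal cone has dimension $n-j$. If $1\le j\le n-2$, then $\mathcal C$ has an edge. So 1 implies 2 by Theorem 3.

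A polyhedron has faces of every dimension from that of its lineality space up to its own. If 2 holds and $n\ge3$, then $\mathcal C$ is a point or its lineality space has dimension at least $n-1$. This gives 3.

Finally, 3 implies 1 by Example 1 and Theorem 2. □

Assuming that $F$ is Lipschitz on $\mathbb R^n$ restores convergence, but the behaviour of $F$ on $\mathcal C$ still does not control the number of iterations.

**Corollary 2.** *Let $F$ and $x_0$ be as constructed in Theorem 3. For every $m\ge1$ there is a mapping that is Lipschitz on $\mathbb R^n$, is strongly monotone with modulus $\frac12$, agrees with $F$ on $\mathcal C$, and produces the same iterates $x_0,\dots,x_m$.*

*Proof.* Replace $p$ by $\max\{p,\sigma_m\}$. This function is $2$-Lipschitz and bounded away from zero, so (20) becomes globally Lipschitz. The values on $\mathcal C$ do not change. For $1\le k\le m$ the value $p(w_k^\xi)=\sigma_k$ is preserved, so the induction in the proof of Theorem 3 still applies. □

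## 5 Conclusion

The convergence theorem of [1] holds as stated on nearly smooth feasible sets and fails on every set with an edge. The second class includes orthants, boxes and simplices of dimension at least three. On such sets, the exact Hölder threshold for restoring convergence is $\frac14$, and failure can occur at the threshold itself.

The counterexample uses exact arithmetic, and its mapping and starting point are tuned to the parameters. It does not conflict with the experiments reported in [1]. We have not decided the case of nonpolyhedral sets that are neither nearly smooth nor have a straight edge, such as the lens formed by two overlapping balls in $\mathbb R^3$.
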